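# Only the Coordinate-Wise Median Is Safe: Memoryless Byzantine Contraction with Minimal Quorums

Claude

*Autonomous unpublished manuscript*

## Abstract

ByzSGD replicates the parameter server on $n$ machines, $f$ of them Byzantine. Periodically, each replica replaces its model with the coordinate-wise median of the first $q$ models it receives. This rule is *safe*: whatever the delivery schedule and the updates that the correct replicas apply in common, aggregation moves their models only a bounded distance. The Euclidean bound grows with the dimension $d$, whereas other rules have dimension-free error when applied once.

We show that the median cannot be replaced. Among all deterministic functions of $q=2f+1$ received models, the only safe ones are the coordinate-wise medians, taken in an arbitrary basis. This holds for every $d$ and every $n\ge 3f+1$, already with four servers. No continuity, symmetry or equivariance is assumed.

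For the parameters of ByzSGD ($n=3f+2$ and $q=2f+2$, with $f\ge4$), we also determine all safe rules. The best possible Euclidean drift factor is exactly $\sqrt{\min(d,f+1)}$, and the median attains it. The proofs reduce the adversary's strategy to a game with three pebbles.

## 1 Introduction

**Replicas must be pulled together.** El-Mhamdi, Guerraoui, Guirguis, Hoang and Rouault [1] removed the trusted server from Byzantine machine learning without resorting to consensus. Their algorithm, ByzSGD, alternates two phases. During *scatter*, each server applies gradient updates to its own model. During *gather*, each server waits for a quorum of models and adopts their coordinate-wise median.

Their analysis of the gather phase has two parts. Under every delivery schedule, the sum of the coordinate-wise diameters of the correct models does not increase. Under favorable schedules, which are assumed to have positive probability, it decreases. When $n\le5f$, an adversarial scheduler can prevent any algorithm of this form from converging [3]. So the first part, *safety*, is what protects the models until the network cooperates.

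**The price of the median.** Converted to Euclidean distance, the safety bound of [1] loses a factor $d^{3/2}$. Other rules look better. A single application of Minimum-Diameter Averaging (MDA) or of the geometric median stays within a constant multiple of the radius of the correct inputs, in any dimension and with a bare correct majority [1, 4]. Could one of these rules, or one not yet invented, give a better safety lemma, perhaps with a different measure of spread?

**Contributions.** We answer this question for deterministic rules under adversarial scheduling. Write $s=q-2f$ and assume $2f+1\le q\le\min(3f,n-f)$.

1. *Uniqueness.* If $q=2f+1$, a rule is safe if and only if it is the coordinate-wise median in some basis. More generally, if $n\ge q+2s$, a rule is safe if and only if, in some basis, its output always lies in the bounding box of the correct inputs (Theorem 1 and Corollary 1).

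2. *Unsafe rules.* No rotation-equivariant rule is safe when $d\ge2$. No rule that returns a weighted average of its inputs is safe when $d\ge3$. This covers MDA, Krum [5] and the geometric median, even with maximal quorums, whenever $3f<n\le4f$ (Corollary 2).

3. *The optimal drift.* If $n\ge q+2s$, every rule lets the adversary enlarge the radius of the correct models by a factor of at least $\sqrt{\min(d,\lfloor (n-f)/s\rfloor)}$. The trimmed mean, which is the median when $s\le2$, matches this up to the rounding (Theorem 2).

4. *Longer gathers.* If $n\ge2f+4s$, additional communication-closed rounds and longer messages gain at most a factor $\sqrt2$. Here we assume that servers keep only their models between gathers, that an isolated quorum converges to a symmetric function of its models, and that scatter phases may perturb the models slightly (Theorem 3).

Section 2 defines the model and Section 3 describes the attack. Section 4 proves the first three results, and Section 5 treats longer gathers. Section 6 discusses related work and open questions. Two proofs are given in full in the appendices.

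## 2 Background and Model

### 2.1 Scatter/Gather Executions

| Notation | Meaning |
|---|---|
| $n$, $f$ | numbers of servers and of Byzantine servers, $f\ge1$ |
| $h=n-f$ | number of correct servers |
| $q$ | quorum size, $2f+1\le q\le n-f$ |
| $s=q-2f$ | slack of the quorum, so that $q-f=s+f$ |
| $\lVert\cdot\rVert$, $B_r$ | Euclidean norm on $\mathbb R^d$, and the closed ball of radius $r$ about $0$ |
| $a^k$ | $k$ copies of the vector $a$ |

A *rule* is any function $F:(\mathbb R^d)^q\to\mathbb R^d$. Each correct server holds a model in $\mathbb R^d$. Step $t$ of an execution has two phases.

- **Scatter.** The same update $v_t\in\mathbb R^d$ is added to every correct model.
- **Gather.** Each correct server receives a *view* and replaces its model with the value of $F$ on that view. A view is a list of $q$ vectors from distinct servers, one of which is the receiver.

**Adversary capabilities.** The adversary fixes the Byzantine servers at the start. In each step it chooses $v_t$ and, separately for each receiver, the senders, their order and the Byzantine vectors.

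Identical updates occur in ByzSGD whenever all correct servers receive the same gradients. We let the update be arbitrary because a safety lemma should not depend on the loss.

### 2.2 Safety

The *position* of a server is its model minus the sum $u$ of all updates so far. Positions therefore record only the movement caused by gathering. On a view $X$ of positions, a gather acts as
$$F_u(X)=F(X+u)-u,$$
where $u$ is added to every entry. The adversary may choose a new $u$ in every step. If $F$ commutes with translations, then $F_u=F$, and our attacks work whatever the updates are.

**Definition 1.** A rule is *safe* if for every $r\ge0$ there is a finite $D(r)$ such that, in every execution that starts in $B_r$, all correct positions stay in $B_{D(r)}$. Its *drift factor* $K(F)$ is the least $K$ for which $D(r)=Kr$ works, or $\infty$ if there is none. The rule has *bounded spread* if the diameter of the correct models, rather than their distance from $0$, is bounded in terms of $r$.

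The center of the ball plays no role, since a translation can be absorbed in the first update. Bounded spread holds whenever some quantity comparable to the diameter never increases, as in [1].

### 2.3 Coordinate-Wise Rules

Let $E=(e_1,\dots,e_d)$ be a basis, not necessarily orthogonal. We write $\mathrm{Med}_E$ for the median taken in each $E$-coordinate. The *$E$-box* of a finite set is the smallest product of coordinate intervals that contains it.

A rule is *box-valid in $E$* if its output lies in the $E$-box of every $q-f$ entries of the view. Equivalently, each output coordinate lies between the $(f+1)$-th smallest and the $(f+1)$-th largest input value of that coordinate. For $q=2f+1$, the only such rule is $\mathrm{Med}_E$.

A rule is *unanimous* if it returns $x$ whenever at least $q-f$ entries equal $x$. Box-valid rules are unanimous. Both properties pass from $F$ to every $F_u$.

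## 3 The Three-Pebble Attack

In this section we assume $q\le3f$, that is, $s\le f$.

**Lemma 1 (Unanimity).** *Every safe rule is unanimous.*

*Proof.* Suppose that a view $X$ has $q-f$ entries equal to $x$, and that $F(X)=x+\delta$. Start all correct servers at $x$. Each can be shown $X$, with the other $f$ entries supplied by Byzantine servers, so all move to $x+\delta$. Apply the update $-\delta$ and repeat. After $k$ gathers the positions equal $x+k\delta$, so safety forces $\delta=0$. ∎

### 3.1 The Game

The attack uses views made of three blocks, any one of which could be Byzantine. For a unanimous rule $F$, put
$$G_u(a,b,c)=F_u(a^s,b^f,c^f).$$
Define the *interval* $I(a,b)$ as the set of all values of $G_u$, for any $u$, on any ordering of $a$, $b$ and an arbitrary third vector. The intervals have three properties.

- **(I1)** $a,b\in I(a,b)=I(b,a)$, and $I(a,a)=\{a\}$.
- **(I2)** $I(a+\delta,b+\delta)=I(a,b)+\delta$.
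- **(I3)** $I(a,b)\cap I(b,c)\cap I(a,c)\ne\emptyset$.

Property (I1) holds by unanimity, since any two blocks contain at least $q-f$ entries. Property (I2) follows from $G_u(a+\delta,b+\delta,c+\delta)=G_{u+\delta}(a,b,c)+\delta$. The point $G_0(a,b,c)$ proves (I3).

The game is played with three pebbles in $\mathbb R^d$. If two pebbles are on $a$ and $b$, either of them may move to any point of $I(a,b)$. The game is *bounded* if, for every $r$, all plays that start in $B_r$ stay in a common ball.

### 3.2 Playing the Game on the Servers

Call a point *stored* if it is the position of at least $s$ correct servers. In any gather, any correct server can be sent to any stored point $x$. Its view consists of $s$ holders of $x$, $f$ Byzantine copies of $x$, and $f$ further correct servers, chosen so that the receiver is included. Unanimity forces the output $x$. We call this *copying*.

**Lemma 2 (Simulation).** *Let $F$ be unanimous. Its game is bounded if $F$ is safe. It is also bounded if $F$ has bounded spread and $n\ge q+2s$.*

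*Proof.* Suppose that $a,b,c$ are stored, and let $y\in I(a,b)$. We show how to store $y,b,c$ in two gathers.

Take a shift $u$ and a three-block view $X$ that witness $y\in I(a,b)$. Of the two blocks that carry $a$ and $b$, one has $f$ entries and the other has at least $s$. Mark $f$ entries of the first and $s$ entries of the second.

In the first gather, copy $s+f$ correct servers onto the marked entries and the others onto $c$. Since $h\ge s+2f$, the three points remain stored.

In the second gather, use the shift $u$ and show $X$ to $s$ of those $s+f$ servers. The Byzantine servers supply the $f$ unmarked entries, and the receivers move to $y$. Copy $s$ other servers onto $b$ and the rest onto $c$.

So the adversary can reproduce every play, which proves the first claim. If $n\ge q+2s$, then $h\ge3s+f$, and $s$ correct servers can be spared in both gathers. Start them at $0$ and keep them there by copying. A bound on the diameter then bounds the pebbles. ∎

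## 4 Uniqueness of the Median

**Theorem 1 (Safe rules).** *Let $q\le3f$.*

*(a) If $F$ is safe, there is a basis $E$ such that $F(a^s,b^f,c^f)=\mathrm{Med}_E(a,b,c)$ for all $a,b,c$.*

*(b) If $n\ge q+2s$, the following are equivalent:*

1. *$F$ is safe;*
2. *$F$ is unanimous and has bounded spread;*
3. *$F$ is box-valid in some basis.*

The proof has two steps. We first show that the intervals of a bounded game are the boxes of a basis. We then show that a single view on which $F$ leaves the box can be exploited forever.

### 4.1 Bounded Games

In this subsection, $I$ is any family of sets that satisfies (I1)–(I3) and whose game is bounded.

Say that $\{a,b\}$ *leads to* $\{x,y\}$ if, whenever two pebbles are on $a$ and $b$, some play brings two pebbles onto $x$ and $y$. This relation is transitive and invariant under translations. It holds for all $x,y\in I(a,b)$: move the third pebble to $a$ and then to $x$, and move the pebble left on $a$ to $y$.

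If a pair leads to a translate of itself, the play can be repeated indefinitely. Boundedness therefore gives the principle
$$\text{if }\{a,b\}\text{ leads to }\{a+\delta,b+\delta\},\text{ then }\delta=0.\tag{W}$$

**Lemma 3 (Reflection).** *For all $a,b,w$:*

*(i) if $w\in I(a,b)$, then $a+b-w\in I(a,b)$;*

*(ii) $w\in I(a,b)$ if and only if $I(a,w)\cap I(w,b)=\{w\}$;*

*(iii) if $w\in I(a,b)$, then $I(a,w)\subseteq I(a,b)$;*

*(iv) $(a+b)/2\in I(a,b)$.*

*Proof.* The "if" direction of (ii) is immediate from (I3).

Call $w$ *attainable* if the third pebble can travel from $a$ to $w$ while the other two rest on $a$ and $b$. Let $w$ be attainable, and put $\bar w=a+b-w$. Consider any point
$$\bar w+\delta\in I(a,\bar w)\cap I(\bar w,b).$$
The points $a,w,b,\bar w$ form a parallelogram, so (I2) carries each side to the opposite one. Translating $I(a,\bar w)$ by $w-a$, and $I(\bar w,b)$ by $w-b$, gives
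$$b+\delta\in I(w,b),\qquad a+\delta\in I(a,w).$$
With the third pebble on $w$, the other two can therefore move to $a+\delta$ and $b+\delta$. By (W), $\delta=0$. Hence $I(a,\bar w)\cap I(\bar w,b)=\{\bar w\}$, and so $\bar w\in I(a,b)$.

Every point of $I(a,b)$ is attainable, so the same argument applies with $\bar w$ in place of $w$. It shows that $I(a,w)\cap I(w,b)=\{w\}$ and $w\in I(a,b)$. This proves (i) and (ii), and shows that the attainable points are exactly those of $I(a,b)$. If $w$ is attainable, so is every point of $I(a,w)$, which proves (iii).

For (iv), let $\delta\in I(-v,0)\cap I(0,v)$. Then $\delta$ and $v+\delta$ both lie in $I(0,v)$, so $\delta=0$ by (W). By (ii), $0\in I(-v,v)$. Now translate. ∎

**Lemma 4 (Unique medians).** *The intersection in (I3) is a single point $m(a,b,c)$. Moreover:*

*(i) if $x\in I(a,b)$, then $m(a,b,z)\in I(x,z)$ for every $z$;*

*(ii) if $x,y\in I(a,b)$, then $I(x,y)\subseteq I(a,b)$.*

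*Proof.* Let $w$ and $w'$ lie in all three intervals spanned by $a_1,a_2,a_3$. By (I3), choose
$$b_i\in I(a_i,w)\cap I(a_i,w')\cap I(w,w'),\qquad i=1,2,3.$$
For $i\ne j$, Lemma 3(iii) and (ii) give
$$I(b_i,w)\cap I(w,b_j)\subseteq I(a_i,w)\cap I(w,a_j)=\{w\}.$$
Thus $w\in I(b_i,b_j)$, and likewise $w'\in I(b_i,b_j)$.

Put $\delta=w+w'-b_i-b_j$. By Lemma 3(i), both $b_i+\delta$ and $b_j+\delta$ lie in $I(w,w')$. So $\{w,w'\}$ leads to $\{b_i+\delta,b_j+\delta\}$, which leads to $\{w+\delta,w'+\delta\}$. By (W), $b_i+b_j=w+w'$. This holds for all three pairs, so $b_1=b_2=b_3$. Then $w,w'\in I(b_1,b_1)$, and $w=w'$.

For (i), let $p=m(a,x,z)$ and $g=m(p,b,z)$. We use Lemma 3(iii) repeatedly. Since $p\in I(a,x)\subseteq I(a,b)$, we have $g\in I(p,b)\subseteq I(a,b)$. Also $g\in I(p,z)\subseteq I(a,z)$, and $g\in I(b,z)$. By uniqueness, $g=m(a,b,z)$. Finally, $g\in I(p,z)\subseteq I(x,z)$.

For (ii), let $z\in I(x,y)$. By (i), the point $m(a,b,z)$ lies in $I(x,z)\cap I(z,y)=\{z\}$. Hence $z\in I(a,b)$. ∎

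**Lemma 5 (Intervals are boxes).** *There is a basis $E$ such that $m=\mathrm{Med}_E$, and $I(a,b)$ is the $E$-box of $\{a,b\}$.*

*Sketch of proof.* The intervals are compact, convex and centrally symmetric, and one of them is the unit ball of a norm. Dilating this ball around its smooth boundary points produces half-spaces that are closed under taking intervals. Any $d$ independent normals of these half-spaces serve as coordinates. Appendix A gives the full proof. ∎

### 4.2 From Boxes Back to the Rule

**Lemma 6 (Leaving the box).** *Let $q\le3f$ and $n\ge q+2s$. Suppose that $F$ is unanimous, that $G_u=\mathrm{Med}_E$ for every $u$, and that $F$ is not box-valid in $E$. Then some execution has unbounded diameter.*

*Proof.* Take a view $X$ with $q-f$ marked entries whose $E$-box does not contain $y=F(X)$. Let $a$ and $b$ be the lowest and highest corners of this box. After reordering the basis and changing a sign if necessary, the first coordinate of $y$ exceeds that of $b$ by some $\gamma>0$.

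Let $X_k$, $y_k$ and $b_k$ be the translates of $X$, $y$ and $b$ by $k\gamma e_1$. The marked entries of $X_k$ lie in the box of $\{a,b_k\}$. If $a$ and $b_k$ are stored, the following four gathers store $a$ and $b_{k+1}$.

1. Copy $s$ correct servers onto $a$ and the others onto $b_k$.
2. Any correct server can now be shown $(a^s,b_k^f,z^f)$, and so be sent to any point $z$ of the box of $\{a,b_k\}$. Send $q-f$ servers to the marked entries of $X_k$, $s$ servers to $a$, and the rest to $b_k$. At least $s$ go to $b_k$, because $n\ge q+2s$.
3. With the shift $u=-k\gamma e_1$, show $X_k$ to those $q-f$ servers. They move to $y_k$. Keep the others in place by copying.
4. The point $b_{k+1}$ lies in the box of $\{b_k,y_k\}$. Show $(b_k^s,y_k^f,b_{k+1}^f)$ to $s$ holders of $b_k$, who move to $b_{k+1}$. Copy all other correct servers onto $a$.

Start with $a$ and $b_0$ stored, and let $k\to\infty$. ∎

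*Proof of Theorem 1.* If $F$ is safe, its game is bounded by Lemmas 1 and 2. The point $G_u(a,b,c)$ lies in all three intervals spanned by $a,b,c$. Lemmas 4 and 5 therefore give $G_u=\mathrm{Med}_E$ for every $u$. Taking $u=0$ proves (a).

In (b), statement 1 implies statement 2 by Lemma 1. Statement 2 makes the game bounded by Lemma 2, so again $G_u=\mathrm{Med}_E$, and Lemma 6 yields statement 3. Finally, every view contains at least $q-f$ correct entries. A box-valid rule thus keeps all positions in the $E$-box of the initial ones, and is safe. ∎

**Corollary 1 (Minimal quorums).** *Let $q=2f+1$, with any $f\ge1$ and $n\ge3f+1$. A rule is safe if and only if it equals $\mathrm{Med}_E$ for some basis $E$.*

*Proof.* Medians are box-valid, hence safe. Conversely, if $f=1$, every view has the form in Theorem 1(a). If $f\ge2$, then $n\ge q+2$, and Theorem 1(b) applies. ∎

**Corollary 2 (Unsafe rules).** *Let $q\le3f$. If $d\ge2$, no safe rule commutes with all rotations. If $d\ge3$, no safe rule always returns an affine combination of its inputs.*

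*Proof.* Apply Theorem 1(a). If $\mathrm{Med}_E$ commuted with a rotation taking $e_1$ to a multiple of $e_1+e_2$, that rotation would map the box of $\{0,e_1\}$, a segment, onto a parallelogram. For the second claim, $\mathrm{Med}_E(e_1,e_2,e_3)=0$ is not an affine combination of $e_1,e_2,e_3$. ∎

Lemmas 3–5 use boundedness only through (W) and a uniform bound on $I(0,v)$ for $\lVert v\rVert\le1$. Unanimous rules with bounded one-step error, such as MDA, satisfy the latter. If such a rule is not a median on three-block views, then (W) must fail. A single periodic attack then carries all correct positions to infinity at constant speed.

### 4.3 The Optimal Drift

The *trimmed mean* discards the $f$ largest and the $f$ smallest values in each standard coordinate, and averages the remaining $s$. For $s\le2$ it is the coordinate-wise median.

**Theorem 2 (Optimal drift factor).** *The trimmed mean has drift factor at most $\sqrt{\min(d,h/s)}$. If $q\le3f$ and $n\ge q+2s$, every rule satisfies*
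$$K(F)\ge\sqrt{\min(d,\lfloor h/s\rfloor)}.$$

*Proof.* For the upper bound, let $\beta_i$ be the mean of the $s$ largest absolute values of coordinate $i$ among the correct positions. In any view, the $(f+j)$-th largest value is at most the $j$-th largest correct value. The symmetric statement holds for the smallest values. So coordinate $i$ of every output has absolute value at most $\beta_i$, and $\beta_i$ never increases.

For initial positions $x^{(1)},\dots,x^{(h)}\in B_r$, Jensen's inequality gives
$$\beta_i^2\le\min\Big(r^2,\ \frac1s\sum_{j=1}^h\big(x^{(j)}_i\big)^2\Big).$$
Summing over $i$ yields $\lVert\beta\rVert^2\le\min(d,h/s)\,r^2$.

For the lower bound, assume $K(F)<\infty$. By Theorem 1, $F$ is box-valid in some basis $E$. Rescaling basis vectors does not change the boxes. So we may take $\lVert e_j\rVert=1$ and choose the signs one after another so that $\langle\sigma_{j-1},e_j\rangle\ge0$, where $\sigma_j=e_1+\dots+e_j$. Then
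$$\lVert\sigma_j\rVert^2\ge j.\tag{1}$$

Let $k=\min(d,\lfloor h/s\rfloor)$. Start with $s$ servers on each of $e_1,\dots,e_k$, and the remaining ones on $e_1=\sigma_1$.

Suppose that $\sigma_{j-1}$ is stored. Show the holders of $e_j$ a view made of themselves, $s$ holders of $\sigma_{j-1}$, $f$ Byzantine copies of $\sigma_j$, and $f-s$ other correct servers. In every $E$-coordinate, at least $s+f$ entries agree with $\sigma_j$, so box validity forces the output $\sigma_j$. Keep all other servers in place by copying.

After $k-1$ gathers, a correct server is at $\sigma_k$, whose norm is at least $\sqrt k$ by (1). ∎

For $n=3f+1$ and $f\ge2$, the optimal drift factor is therefore exactly $\sqrt{\min(d,2f+1)}$. For $n=3f+2$, $q=2f+2$ and $f\ge4$, it is exactly $\sqrt{\min(d,f+1)}$. The median attains both.

The hypothesis $q\le3f$ cannot be dropped from Corollary 2 or from the lower bound. If $d=2$ and $q>3f$, Helly's theorem shows that the convex hulls of all sets of $q-f$ entries have a common point. Returning the common point nearest to the mean gives a rotation-equivariant rule with drift factor $1$.

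## 5 Longer Gather Phases

We now let the servers do more within a gather. A *gather protocol* is deterministic and runs a fixed number of communication-closed rounds. In each round, a server sends messages of any size and proceeds after hearing from $q$ servers, itself included. Late messages are discarded. The protocol may use server names and may treat the server's own model specially. At the end, each server outputs a model and forgets everything else. The same protocol runs in every gather.

A protocol that never changes a model is trivially safe, so we require some progress.

**(Q)** There is a symmetric function $\Phi$ of $q$ vectors with the following property. Whenever $q$ servers follow the protocol, hear only one another (in the order of their names), and gather repeatedly without updates, their models all converge to the value of $\Phi$ on their starting models.

Every symmetric rule satisfies (Q). So does nearest-neighbor averaging [6], in which each server averages the $q-f$ models closest to its own, provided ties are broken by value.

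Since (Q) promises only a limit, we also allow the correct updates to differ slightly, as they do in ByzSGD. In step $t$, each correct model receives $v_t$ plus an individual perturbation of norm at most $\varepsilon_t$. Positions are still measured relative to the sum of the $v_t$. The *robust drift factor* $K^+$ is the least $K$ such that, in all executions starting in $B_r$, the positions after each gather have norm at most $K(r+\sum_t\varepsilon_t)$.

**Theorem 3 (Longer gathers).** *The trimmed mean has $K^+\le\sqrt{\min(d,h/s)}$. If $q\le3f$ and $n\ge2f+4s$, every gather protocol that satisfies (Q) has*
$$K^+\ge\sqrt{\min\big(d,(n-2f)/s\big)}.$$
*If such a protocol has $K^+<\infty$, then $\Phi(a^s,b^f,c^f)=\mathrm{Med}_E(a,b,c)$ for some basis $E$ and all $a,b,c$.*

Since $h<2(n-2f)$, the two bounds differ by a factor of at most $\sqrt2$.

*Sketch of proof.* The adversary isolates one quorum until it has nearly converged. Meanwhile it freezes the other groups of correct servers by imitating, toward each group, servers that agree with it. This reproduces the pebble game of $\Phi$, so Section 4.1 applies. Appendix B gives the full proof. ∎

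## 6 Concluding Remarks

**Summary.** With quorums of size $2f+1$, safety alone forces a deterministic memoryless rule to be a coordinate-wise median. For the parameters of ByzSGD and $f\ge4$, the median also has the smallest possible Euclidean drift. These results concern worst-case schedules, as does the safety lemma of [1]. We do not claim that other rules fail under a random scheduler.

**Related work.** The closest impossibility result is due to Attiya, Flam and Welch [3]. They show that communication-closed algorithms cannot guarantee approximate agreement when $n\le5f$. Our copying and freezing steps use the two-faced Byzantine behavior found in their proof. Their adversary keeps the correct values apart, whereas ours moves them arbitrarily far unless the rule has a specific form.

El-Mhamdi et al. [2] show that iterated MDA converges for $n>6f$ and can be prevented from converging otherwise. They reach $n>3f$ through reliable broadcast, which lies outside our model. Karimireddy, He and Jaggi [10] prove a statistical lower bound for memoryless aggregation of gradients at a trusted server.

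Convex validity in asynchronous systems requires $n>(d+2)f$ [7]. This has motivated coordinate-wise and other relaxations [8], and more recently validity with respect to enclosing balls [4, 9]. Cambus et al. [4] obtain a dimension-free radius factor for one aggregation with any correct majority. Theorem 2 shows that no rule retains such a factor under repetition at $n=3f+1$ as $f$ and $d$ grow. In that literature box validity is one design choice among several. Under the hypotheses of Theorem 1(b), it follows from boundedness.

Lemmas 3 and 4 establish that $I$ is a median algebra in the sense of Sholander [11]. The two numbered parts of Lemma 4 are standard in that theory [12]. Lemma 5 is close in spirit to Sz.-Nagy's characterization of parallelepipeds [13], and topological median structures on $\mathbb R^d$ are studied in [14]. The step that is new, to our knowledge, is the derivation of the median axioms from the boundedness of a three-pebble game. Coordinate-wise medians also arise in social choice, from the different requirement of strategy-proofness [15].

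**Open questions.** First, our attack needs a rule to answer the same view in the same way each time. Can private randomness give a smaller expected drift? Second, which rules are safe when $q>3f$, where planar convexity becomes available? Third, can a protocol do better if the limit in (Q) may depend on the names of the servers?

## Appendix A: Proof of Lemma 5

Write $P(v)=I(0,v)$. By Lemma 4,
$$x\in I(a,b)\iff m(a,b,x)=x.\tag{2}$$

**Doubling.** By Lemma 3(iv) and (iii), $P(2v)$ contains both $I(0,v)$ and $I(v,2v)$. For $x\in P(v)$, it therefore contains $x$ and $x+v$. By Lemma 4(ii), it contains $I(x,x+v)=x+P(v)$, and in particular $2x$.

By translation, $2I(a,b)\subseteq I(2a,2b)$. Uniqueness of medians gives $m(2a,2b,2c)=2m(a,b,c)$. Then (2) gives
$$I(2a,2b)=2I(a,b).\tag{3}$$

**Intervals are compact and convex.** Since the game is bounded, the sets $P(v)$ with $\lVert v\rVert\le1$ are uniformly bounded. By (3) and (I2), there is a constant $C$ such that
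$$\lVert x-a\rVert\le C\lVert b-a\rVert\quad\text{for all }x\in I(a,b).\tag{4}$$

Suppose that $x_k\in I(a,b)$ and $x_k\to z$. By Lemma 4(i), $m(a,b,z)\in I(z,x_k)$ for every $k$. By (4), $m(a,b,z)=z$. So intervals are closed.

By Lemmas 3(iv) and 4(ii), an interval contains the midpoint of any two of its points. Being closed, it is convex.

**Some interval has nonempty interior.** Choose $v$ so that the linear span $V$ of $P(v)$ has maximal dimension, and suppose that $V\ne\mathbb R^d$. By Lemma 3(i), the convex set $P(v)$ is symmetric about $v/2$. So $v/2$ is interior to it, relative to $V$.

Take $z\notin V$ close to $v/2$, and let $g=m(0,v,z)$. By Lemma 4(i), $g\in P(v)\cap I(v/2,z)$. By (4), if $z$ is close enough, $g$ is also in the relative interior of $P(v)$. Put $v'=z-g$, so that $v'\notin V$.

Let $x\in I(g,z)\cap P(v)$. Lemma 4(i) gives $g\in I(x,z)$, while Lemma 3(ii) gives $I(g,x)\cap I(x,z)=\{x\}$. Hence $x=g$. In other words,
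$$(g+P(v'))\cap P(v)=\{g\}.$$
The set $P(v')$ is convex and contains $0$, and $g$ is in the relative interior of $P(v)$. It follows that $P(v')\cap V=\{0\}$.

Consequently $I(0,v)\cap I(v,v+v')=\{v\}$. By Lemma 3(ii) and (iii), $P(v+v')$ contains $P(v)$. It also contains $v+v'\notin V$, which contradicts the choice of $v$.

**Coordinates.** For the $v$ chosen above, $I(-v/2,v/2)$ is therefore the unit ball of a norm $\nu$. By (3) and (I2), every $\nu$-ball of radius $2^j$ is an interval.

A norm is differentiable on a dense set, and its derivative is constant along rays. Let $\ell$ be its derivative at such a point $p$, with $\nu(p)=1$. Then $\ell(p)=1$ and $|\ell|\le\nu$.

Suppose that $\ell(a)<0$ and $\ell(b)<0$. As $j\to\infty$, we have $\nu(2^jp+a)=2^j+\ell(a)+o(1)$, and likewise for $b$. So for large $j$, both points lie in the ball
$$\{x:\nu(2^jp+x)\le2^j\},$$
on which $\ell\le0$. By Lemma 4(ii), $\ell\le0$ on $I(a,b)$.

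By translation, $\ell\le\max(\ell(a),\ell(b))$ on $I(a,b)$ for arbitrary $a,b$. Lemma 3(i) gives the matching lower bound, so
$$\min(\ell(a),\ell(b))\le\ell(x)\le\max(\ell(a),\ell(b))\quad\text{for all }x\in I(a,b).\tag{5}$$

These functionals span the dual space. Indeed, let $x\ne0$, and let $\ell$ be the derivative at a point $p'$ of differentiability close to $x$. Then $\ell(x)\ge\nu(p')-\nu(p'-x)>0$.

Choose $d$ independent such functionals, and let $E$ be the dual basis. By (5), each $E$-coordinate of $m(a,b,c)$ lies between the corresponding coordinates of every two of $a,b,c$. Hence $m=\mathrm{Med}_E$. By (2), the intervals are the $E$-boxes. ∎

## Appendix B: Proof of Theorem 3

**Upper bound.** The quantity $\beta_i$ in the proof of Theorem 2 is a norm of the list of the correct $i$-th coordinates. By the triangle inequality and the estimate in that proof, perturbations of norm at most $\varepsilon_t$ increase $\lVert\beta\rVert$ by at most $\sqrt{\min(d,h/s)}\,\varepsilon_t$. Gathers do not increase $\lVert\beta\rVert$, and their outputs have norm at most $\lVert\beta\rVert$.

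**Unanimity.** For the remaining claims, assume $K^+<\infty$. Taking $r=0$, no perturbation and an arbitrary first update gives the following property, whichever servers are Byzantine.

**(U)** If all correct servers enter a gather with the same model, they all leave with it.

Suppose that $q-f$ members of an isolated quorum start at $x$. They cannot distinguish the gather from one in which the other $f$ members are Byzantine and all correct servers hold $x$. By (U), they stay at $x$, in this gather and in every later one. Thus $\Phi$ is unanimous. Define $\Phi_u$ and the intervals from $\Phi$ as in Sections 2.2 and 3.1. They satisfy (I1)–(I3).

**The basic operation.** Let $Z$ be the set of Byzantine servers. Among the correct servers, choose a group $W$ of size $f$ and $R=\lfloor(n-2f)/s\rfloor\ge4$ further disjoint groups of size $s$, called *registers*. The members of a group share a position. No group ever hears the leftover correct servers.

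Choose a register $A$, a shift $u$, and $f$ fictitious positions for $Z$. Let $W\cup A\cup Z$ run as an isolated quorum, with no further updates. By (Q), the positions in $W\cup A$ converge to the value of $\Phi_u$ on the $q$ starting positions. After enough gathers, an arbitrarily small perturbation puts them on this value exactly.

Meanwhile, every other register $A'$ hears only $A'\cup W\cup Z$. Let $c$ be its position. Toward $A'$, the servers in $Z$ run a separate copy of the protocol in each gather, started at $c$. This copy hears $Z$ itself and the messages actually sent by $A'$ and $W$. For $A'$, this is indistinguishable from a gather in which $W$ is Byzantine and every other server is at $c$. By (U), $A'$ stays at $c$.

**Playing the game.** If $Z$ takes the position of $W$, the basic operation copies $W$ into $A$, by unanimity. If $Z$ takes the position of $A$, it copies $A$ into $W$.

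Use three registers for the pebbles and a fourth as scratch space. Let two pebbles be on $a$ and $b$, and let $y\in I(a,b)$. As in Lemma 2, a view that witnesses $y$ contains $s$ copies of one of $a,b$ and $f$ copies of the other. Copy the first of these points, through $W$, into the scratch register. Then copy the second into $W$. Run the basic operation on the scratch register, with $Z$ supplying the remaining $f$ entries. Finally, copy the result $y$ from $W$ into the register of the moving pebble.

Every finite play can thus be reproduced with arbitrarily small total perturbation, so the game is bounded. Lemmas 4 and 5 give a basis $E$ with $\Phi(a^s,b^f,c^f)=\mathrm{Med}_E(a,b,c)$.

**Lower bound.** Normalize $E$ as in (1), and let $k=\min(d,R+1)$. Start $W$ at $e_1$, one register at each of $e_2,\dots,e_k$, and all other correct servers at $0$.

For $j=2,\dots,k$, run the basic operation on the register at $e_j$, with $u=0$ and with $Z$ at $\sigma_j$. It brings $W$ to $\mathrm{Med}_E(e_j,\sigma_{j-1},\sigma_j)=\sigma_j$. Letting the total perturbation tend to zero gives $K^+\ge\lVert\sigma_k\rVert\ge\sqrt k$. Since $R+1>(n-2f)/s$, the theorem follows. ∎
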